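\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Finite Time Pinning Synchronization of Linearly Coupled Lorenz and Hydrodynamic Type Networks: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a linearly coupled directed network can be synchronized in finite time by acting on the pinned nodes alone. The nodes are identical quadratic systems whose nonlinearity conserves energy and volume. The inner coupling is the identity, or another positive definite matrix compatible with the nonlinearity. If the node has no linear factor, synchronization is possible exactly when every node is reachable from the pinned ones and no nontrivial equitable partition has the pinned nodes as singletons. If it has a linear factor, the criterion is Kalman's rank condition. In both cases the criterion gives global exact controllability, in any prescribed time and at any positive coupling strength. We also determine which nodes must be measured. In particular, one controller that reads and drives one node synchronizes every strongly connected Lorenz network that has no such partition. The controls use the exact model and have no amplitude bound.
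\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a complex network is how few controllers can bring all its nodes onto a prescribed trajectory. The standard model is
\begin{align}\label{net}
\dot x_i(t)=f(x_i(t))+c\sum_{j=1}^m a_{ij}\Gamma x_j(t)+u_i(t),\qquad i=1,\dots,m,
\end{align}
where $x_i,u_i\in\R^n$, $c>0$, and $u_i=0$ unless $i$ belongs to a nonempty set $\mathcal P$ of pinned nodes. The target $s(t)$ solves $\dot s=f(s)$. The errors $\delta_i=x_i-s$ satisfy
\begin{align}\label{err}
\dot\delta_i=f(s+\delta_i)-f(s)+c\sum_{j=1}^m a_{ij}\Gamma\delta_j+u_i .
\end{align}

Chen, Liu and Lu \cite{CLL} showed that, under a QUAD condition and for large $c$, a single linear controller synchronizes a strongly connected network exponentially. Lu, Liu and Chen \cite{LLC} obtained finite time convergence with the algorithm
\begin{align}\label{old}
\dot x_i=f(x_i)+c\,y_i+\frac{y_i}{\|y_i\|_1},\qquad y_i=\sum_{j=1}^m\tilde a_{ij}\delta_j,
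\end{align}
where $\tilde A=A-\varepsilon e_1e_1^T$, and tested it on Lorenz oscillators. In \eqref{old} only one node sees the target, but every node carries a nonlinear control term. This leaves open the finite time version of the problem in \cite{CLL}: can one controller do the job when the rest of the network is left as it is?

For linear nodes and $\Gamma=I$, the answer is Kalman's rank condition for the coupling matrix. Equitable partitions give a necessary condition for it, which is not sufficient \cite{RJME,AG17}. Network symmetries obstruct the control of nonlinear networks as well \cite{AG14,WBSS}. In the positive direction, examples show that nonlinear terms can restore controllability \cite{SM}, and Cuneo and Eckmann \cite{CE} give sufficient conditions for Hamiltonian networks with nonlinear interactions. Flatness of nonlinear networks with a leader is studied in \cite{ZF}, and local controllability of one Lorenz system in \cite{MB}. We know of no earlier necessary and sufficient condition for general networks of Lorenz oscillators.

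In this paper we solve the problem for all nodes of hydrodynamic type, on all weighted directed graphs, when $\Gamma=I$ or, more generally, when $\Gamma$ is compatible with the node (Definition 5). The class contains the Lorenz, Chen and L\"u systems, the Lorenz-96 model and the Fourier--Galerkin truncations of the Navier--Stokes equations. Theorem 1 shows that, unless the node has a linear factor, the necessary condition given by reachability and equitable partitions is also sufficient. Theorem 2 determines which nodes have to be measured. Neither result needs strong coupling or a controllable linearization. On some trees one controller suffices for Lorenz nodes, while linear nodes need at least $m/6$.

These are existence results. The controller knows the model and drives all coordinates of a pinned node. Controls and transients may be large, and Lyapunov stability of the closed loop is not claimed.

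\section{Basic concepts and background}

Throughout, $A=(a_{ij})$ has nonnegative off-diagonal entries and zero row sums. There is an edge $j\to i$ when $i\ne j$ and $a_{ij}>0$. Vectors of $\R^m$ are multiplied entry by entry, and $\one=(1,\dots,1)^T$.

\begin{Definition}
$K$ is the smallest $A$-invariant subspace of $\R^m$ containing the vectors $e_i$, $i\in\mathcal P$. $W$ is the smallest such subspace that is also closed under products.
\end{Definition}

\begin{Definition}
A partition of the nodes is equitable if, for any two cells $C,C'$, the sum $\sum_{j\in C'}a_{ij}$ is the same for all $i\in C$. It is nontrivial if some cell has more than one node.
\end{Definition}

Kalman's condition is $K=\R^m$. The space $W$, being closed under products, is spanned by indicator vectors of disjoint sets. Its elements vanish at the nodes that cannot be reached from $\mathcal P$.

Suppose that every node can be reached. By M-matrix theory, $\tilde A=A-\sum_{i\in\mathcal P}e_ie_i^T$ is nonsingular. Since $\tilde AK\subset K$ and $\tilde A\one\in K$, we get
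\begin{align}\label{oneK}
\one\in K\subset W .
\end{align}
Then $W$ consists of the vectors that are constant on the cells of the coarsest equitable partition having the pinned nodes as singletons. Therefore, $W=\R^m$ \emph{if and only if every node is reachable from $\mathcal P$ and no nontrivial equitable partition has the pinned nodes as singletons.} This can be tested by colour refinement.

\begin{Definition}
The node is of hydrodynamic type if
\[
f(x)=\tfrac12\,x*x+Mx+b,
\]
where $M$ and $b$ are arbitrary, $*:\R^n\times\R^n\to\R^n$ is symmetric and bilinear, and, with $N_xy=x*y$,
\[
\langle x*x,x\rangle=0,\qquad \tr N_x=0\qquad\text{for all }x .
\]
\end{Definition}

The name goes back to Obukhov. By the first identity, solutions of \eqref{net} exist for all positive and negative times. Polarizing it, we have
\begin{align}\label{cyc}
\langle x*y,z\rangle+\langle y*z,x\rangle+\langle z*x,y\rangle=0 .
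\end{align}

For subspaces $X,X'$, let $X*X'$ be the span of the products of their elements. Put $R=\R^n*\R^n$ and $V_0=R^\perp$. By \eqref{cyc}, $v\in V_0$ if and only if $N_v$ is skew-symmetric, and $V_0*V_0=0$. For an orthonormal basis $(v_l)$ of $\R^n$, \eqref{cyc} gives $\sum_l\langle v_l*v_l,z\rangle=-2\tr N_z=0$. Hence
\begin{align}\label{harm}
\sum_l v_l*v_l=0\quad\text{for every orthonormal basis of }\R^n\text{ or of }R .
\end{align}

\begin{Definition}
The node has a linear factor if $\pi f(x)=M'\pi x+b'$ for some nonzero linear map $\pi$ and some $M',b'$. Equivalently,
\[
R+MR+\dots+M^{n-1}R\ne\R^n .
\]
\end{Definition}

A subspace $J$ is an \emph{ideal} if $\R^n*J\subset J$. In this case \eqref{cyc} shows that $J^\perp*J^\perp\subset J^\perp$, and that $N_x$ is skew on $J$ for $x\in J^\perp$. Fix a maximal chain of ideals
\[
R=J_1\supsetneq J_2\supsetneq\dots\supsetneq J_{k+1}=0
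\]
and put $V_j=J_j\cap J_{j+1}^\perp$. The \emph{blocks} $V_0,\dots,V_k$ form an orthogonal decomposition of $\R^n$, with projections $\Pi_j$. We write $V_{\le j}=J_{j+1}^\perp$ and $V_{<j}=J_j^\perp$.

We have $V_{\le j}*V_j\subset V_{\le j}\cap J_j=V_j$, and these products span $R$. Thus
\begin{align}\label{block}
V_{\le j}*V_j=V_j,\qquad j\ge1 .
\end{align}
For $j\geq1$ the operators $\rho_j(x)=\Pi_jN_x|_{V_j}$ act irreducibly on $V_j$, because the chain is maximal. They vanish for $x\in J_{j+1}$ and are skew for $x\in V_{<j}$. For $v\in V_j$ it follows that
\begin{align}\label{trace}
\tr\rho_j(v)=\tr N_v=0 .
\end{align}

\begin{Definition}
$\Gamma$ is compatible with $f$ if it is symmetric positive definite, maps each block into itself, and equals a scalar $\gamma$ on $V_0$.
\end{Definition}

The identity is always compatible. The state space of the network is $E=\R^m\otimes\R^n$. The product $*$ and the operators on $\R^n$ act on $E$ node by node. For $w\in\R^m$, $wN_v$ denotes the operator that acts as $w_iN_v$ at node $i$.

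We use the following standard facts about finite-dimensional real representations \cite{Bou,Lam}.
\begin{itemize}
\item A nonzero irreducible algebra of matrices is simple and contains the identity. Its commutant is a division algebra. If the commutant is $\R$, the algebra contains all matrices.
\item A Lie algebra of traceless matrices that generates the full matrix algebra is semisimple.
\item (Chevalley) A tensor product of completely reducible representations of a Lie algebra is completely reducible.
\item (Whitehead) If $\mathfrak s$ is semisimple and a linear map $\phi$ from $\mathfrak s$ to an $\mathfrak s$-module satisfies $\phi([Z,Z'])=Z\phi(Z')-Z'\phi(Z)$, then $\phi(Z)=Zd$ for some $d$.
\end{itemize}

\begin{lemma}
Let $f$ be of hydrodynamic type and let $1\le j\le k$.
\begin{enumerate}
\item[(a)] If $V_j*V_j\ne0$, the operators $\rho_j(x)$ generate $\End(V_j)$.
\item[(b)] Let $w\in\R^m$ and $v\in V_j$. There is a linear combination $C$ of commutators
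\[
[wN_{x_1},[\dots,[wN_{x_l},wN_{v'}]\dots]],\qquad l\ge1,\quad x_i\in V_{\le j},\quad v'\in V_j,
\]
such that $wN_v-C$ is skew and vanishes on $\R^m\otimes V_{\le j}$.
\item[(c)] $\Pi_0$ is a polynomial in the operators $N_x$, $x\in\R^n$.
\end{enumerate}
\end{lemma}

{\bf Proof}~ Write $V=V_j$, $X=V_{\le j}$ and $\bar N_x=N_x|_X$ for $x\in X$.

(a) If the commutant is larger than $\R$, it contains a complex structure, for which $*$ is complex bilinear on $V$. Write the inner product on $V$ as $\operatorname{Re}H_1+\operatorname{Re}H_2$, with $H_1$ Hermitian positive definite and $H_2$ complex bilinear. Energy conservation at $e^{i\theta}v$ reads
\[
\operatorname{Re}\big(e^{i\theta}H_1(v*v,v)+e^{3i\theta}H_2(v*v,v)\big)=0\quad\text{for all }\theta .
\]
Hence $H_1(v*v,v)=0$ for all $v\in V$. Replace $v$ by $v+zv'$ and take the coefficient of $\bar z$. This gives $H_1(v*v,v')=0$, so $V*V=0$, a contradiction.

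(b) We first find a subspace $\mathcal D\subset\Hom(X,V)$ that contains all $\bar N_v$ with $v\in V$, is invariant under all $\ad\bar N_x$, and has no trivial composition factor. The module $\Hom(X,V)$ has a filtration with quotients $\Hom(V_l,V)$, $0\le l\le j$, where the action on $V_0$ is zero. By Chevalley's theorem, the trivial factors of $\Hom(V_l,V)$ correspond to the intertwining maps from $V_l$ to $V$.

\emph{Case $V*V\ne0$.} Elements of $V$ act as zero on the earlier blocks, so none of these is isomorphic to $V$. By (a), the trivial factor occurs exactly once in $\Hom(X,V)$. It is the quotient given by the trace. By \eqref{trace}, we can take for $\mathcal D$ the traceless maps.

\emph{Case $V*V=0$.} Let $V_i$, $1\le i\le j$, be the first block isomorphic to $V$. We claim that
\begin{align}\label{kill}
\rho_j(J_i)=0 .
\end{align}
This is equivalent to $\rho_i(J_i)=0$, that is, to $V_i*V_i=0$. It is clear if $i=j$. If $i<j$, the operators $\rho_j(v)$ with $v\in V_i$ are skew. So the operators $\rho_i(v)$ are skew for some inner product $(\cdot,\cdot)$ on $V_i$. The form $(v*v',v'')$ on $V_i$ is then symmetric in its first two arguments and antisymmetric in its last two, hence zero. This proves \eqref{kill}. We take $\mathcal D=\Hom(X/(X\cap J_i),V)$.

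Now let $\mathcal M$ be the module generated by the operators $w\bar N_v$, $v\in V$, under all $\ad(w\bar N_x)$. It lies in a direct sum of copies of $\mathcal D$, one for each node with $w_i\ne0$, with the action rescaled by $w_i$. So $\mathcal M$ has no nonzero trivial quotient, and it is spanned by the commutators with $l\ge1$. This gives $C$ with $wN_v=C$ on $\R^m\otimes X$. All the operators involved preserve $\R^m\otimes J_{j+1}$ and are skew there, which proves (b).

(c) It suffices to find, for every $j$, a polynomial $\Theta_j$ in the $N_x$ that vanishes on $V_0$ and is the identity on $V$. Indeed, $I-\Theta_j$ then maps $J_j$ into $J_{j+1}$, so $\Pi_0=(I-\Theta_k)\cdots(I-\Theta_1)$.

Suppose $V*V=0$, and take $i$ as above. The algebra generated by the $N_x$, $x\in V_{<i}$, preserves $V_{<i}$ and $V$. By \eqref{kill}, $V$ is an irreducible module for it and is not a composition factor of $V_{<i}$. Hence the annihilator of $V_{<i}$ does not annihilate $V$. Its restriction to $V$ is a nonzero two-sided ideal of a simple algebra, so it contains the identity. This gives $\Theta_j$.

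Suppose $V*V\ne0$. In the algebra generated by the $\bar N_x$, consider the two-sided ideal generated by the $\bar N_v$, $v\in V$. It lies in $\Hom(X,V)$, and by (a) it is closed under left composition with $\End(V)$. So it contains every map $X\to V$ that vanishes on its common kernel $X_0$. We have $X*X_0\subset X_0$ and $V*X_0=0$. By \eqref{cyc},
\[
\langle x*v,y\rangle=-\langle v,x*y\rangle,\qquad x\in X,\ v\in V,\ y\in X_0 .
\]
Thus $V\cap X_0^\perp$ is invariant under $\rho_j$ and contains $V*V\neq0$. Therefore $X_0\perp V$, and the ideal contains $\Pi_j|_X$. This gives $\Theta_j$. \qed

\section{Finite time synchronization}

In this section the controller may use the whole initial state.

\begin{theorem}
Suppose that $f$ is of hydrodynamic type, $\Gamma$ is compatible with $f$, and $c>0$. Let $s(t)$ be any solution of $\dot s=f(s)$. The following statements about \eqref{net} are equivalent.
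\begin{enumerate}
\item[(A)] For every initial state, some locally integrable control gives $x_1(t)=\dots=x_m(t)=s(t)$ from some finite time on.
\item[(B)] For every $T>0$, any state can be steered to any other at time exactly $T$ by a piecewise constant control.
\item[(C)] Either $f$ has no linear factor and $W=\R^m$, or $f$ has a linear factor and $K=\R^m$.
\end{enumerate}
If they fail, the initial states that can be synchronized in finite time lie in a proper affine subspace.
\end{theorem}

{\bf Proof}~ We absorb $c$ into $A$, which changes neither $K$ nor $W$. Statement (B) implies (A): steer to $\one\otimes s(T)$ and then switch the control off.

\medskip
{\bf Step 1. Necessity.} Since $W$ is $A$-invariant and spanned by indicators of disjoint sets, the right side of \eqref{err} lies in $W\otimes\R^n$ whenever $\delta$ does. By uniqueness backward in time, $\delta(T)=0$ forces $\delta(0)\in W\otimes\R^n$.

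If $\pi$ is a linear factor, then $\pi R=0$, so $\pi\Gamma=\gamma\pi$. The variable $\eta=(I\otimes\pi)\delta$ satisfies
\[
\dot\eta=(I\otimes M'+\gamma A\otimes I)\eta+\sum_{i\in\mathcal P}e_i\otimes\pi u_i .
\]
Hence $\eta(T)=0$ forces $\eta(0)\in K\otimes\pi\R^n$. This proves that (A) implies (C), and also the last assertion. The remaining steps show that (C) implies (B).

\medskip
{\bf Step 2. Fast vector fields.} The uncontrolled vector field on $E$ is
\[
F(x)=\tfrac12x*x+Lx+\one\otimes b,\qquad L=A\otimes\Gamma+I\otimes M .
\]
For $h\in E$,
\begin{align}\label{shift}
F(x+th)=F(x)+tG_h(x)+\tfrac{t^2}2\,h*h,\qquad G_h(x)=h*x+Lh .
\end{align}
We choose the sign of the Lie bracket so that, for affine fields,
\[
[Zx+y,Z'x+y']=[Z,Z']x+Zy'-Z'y .
\]
Let $\mathcal L$ be the smallest Lie algebra of vector fields that contains the constant fields $e_i\otimes v$, $i\in\mathcal P$, and is stable under brackets with $F$.

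Call a continuous map $E\to E$ \emph{fast} if, on every compact set, it is a uniform limit of flow maps of \eqref{net} with piecewise constant controls and with durations tending to zero. Compositions and locally uniform limits of fast maps are fast. Define
\[
\mathcal C=\{Y\in\mathcal L:\ Y\text{ is affine and }e^{tY}\text{ is fast for all }t\ge0\},\qquad \g=\mathcal C\cap(-\mathcal C).
\]
By the product and commutator formulas for exponentials, $\mathcal C$ is a closed convex cone and $\g$ is a Lie algebra. Let $S\subset E$ be the space of constant fields in $\g$. Large constant controls show that $e_i\otimes\R^n\subset S$ for $i\in\mathcal P$. The group $\mathcal G$ generated by the maps $e^Y$, $Y\in\g$, consists of fast affine maps. For $g\in\mathcal G$ put $g^*F=(Dg)^{-1}F\circ g$.

Let $g_\nu\in\mathcal G$, $Y_\nu\in\g$ and $\epsilon_\nu\to0^+$. We claim that, for an affine field $Y$,
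\begin{align}\label{limit}
\epsilon_\nu\,g_\nu^*F+Y_\nu\to Y\quad\Longrightarrow\quad Y\in\mathcal C .
\end{align}
Fix $t>0$ and a compact set. For large $\nu$, the time $t$ map of $\epsilon_\nu g_\nu^*F+Y_\nu$ is defined on this set and close to $e^{tY}$. It is the uniform limit, as $q\to\infty$, of
\[
\big(g_\nu^{-1}\circ e^{\epsilon_\nu tF/q}\circ g_\nu\circ e^{tY_\nu/q}\big)^q .
\]
These maps can be approximated by controlled flows of duration at most $2\epsilon_\nu t$. So $e^{tY}$ is fast. Next, let $\mathcal L_2$ be the finite-dimensional space of fields of degree at most two in $\mathcal L$. Brackets with elements of $\g$ map $\R F+\mathcal L_2$ into $\mathcal L_2$, so $g_\nu^*F\in F+\mathcal L_2$. Hence $Y\in\mathcal L_2$, and \eqref{limit} follows.

\medskip
{\bf Step 3. Screw motions.} Let $Y=Zx+y\in\g$ with $Z$ skew. Its \emph{axis} is the orthogonal projection $h$ of $y$ onto $\ker Z$. Then $Y=Y^0+h$, where $Y^0=Z(x-x^0)$ generates rotations about a point $x^0$ and commutes with $h$. Let $\Sigma$ be the span of all axes, so that $S\subset\Sigma$. The following three rules hold.
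\begin{enumerate}
\item[(i)] If $Z$ is the linear part of any element of $\g$, then $Z\Sigma\subset S$. In particular, $\hat\g=\g+\Sigma$ is a Lie algebra.
\item[(ii)] If $Zx+y\in\hat\g$ and $Z$ is skew, the projection of $y$ onto $\ker Z$ lies in $\Sigma$.
\item[(iii)] If $h\in\Sigma$, then $h*h\in\mathcal C$. If moreover $h*h\in S$, then $G_h\in\g$.
\end{enumerate}

To prove (i), let $h$ be the axis of $Y$. On affine fields, $\ad Y^0$ is semisimple, $\ad h$ is nilpotent, and they commute. By the Jordan decomposition, $\ad h$ is a polynomial in $\ad Y$, so it preserves $\g$. The bracket of $Zx+y$ with $h$ is the constant field $Zh$, and (i) follows.

For (ii), write $y=y'+h$ with $Zx+y'\in\g$ and $h\in\Sigma$. The projection of $y'$ is an axis. The projection onto $\ker Z$ is a polynomial in $Z$, so by (i) it preserves $\Sigma$.

For (iii), write $h=h_1+\dots+h_q$, where $h_l$ is the axis of $Y_l$. Put $\kappa_t=e^{tY_1^0}\circ\cdots\circ e^{tY_q^0}$. By (i), the map $e^{tY_1}\circ\cdots\circ e^{tY_q}$ differs from $g_t=\kappa_t+th$ by a translation in $S$. Hence $g_t\in\mathcal G$. Rotations are simultaneously recurrent, so $\kappa_{t_\nu}\to\mathrm{id}$ along some sequence $t_\nu\to\infty$. By \eqref{shift},
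\[
g_t^*F=\kappa_t^*F+t\,\kappa_t^*G_h+\tfrac{t^2}2\,\kappa_t^*(h*h).
\]
Dividing by $t_\nu^2$ and using \eqref{limit}, we get $h*h\in\mathcal C$. If $h*h\in S$, the last term lies in $S$ by (i). We subtract it, divide by $t_\nu$, and get $G_h\in\mathcal C$. The same applies to $-h$, which proves (iii).

Now define
\[
U=\{w\in\R^m:\ w\otimes\R^n\subset\Sigma\},\qquad P=\{p\in\R^m:\ p\otimes R\subset\Sigma\}.
\]
Then $e_i\in U\subset P$ for $i\in\mathcal P$. Let $w\in U$ and let $(v_l)$ be any orthonormal basis of $\R^n$. By (iii) the fields $w^2\otimes(v_l*v_l)$ lie in $\mathcal C$, and by \eqref{harm} their sum is zero. So each of them lies in $S$. The same argument applies to $p\in P$ and a basis of $R$. By (iii),
\begin{align}\label{G}
G_{w\otimes v}\in\g,\quad G_{p\otimes r}\in\g\qquad(w\in U,\ v\in\R^n,\ p\in P,\ r\in R).
\end{align}
By (i), the operators $wN_v$ and $pN_r$ preserve $\Sigma$. Since $\R^n*R=R$ by \eqref{block}, we obtain
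\begin{align}\label{UP}
U\cdot P\subset P .
\end{align}

\medskip
{\bf Step 4. $U$ is $A$-invariant.} Fix $w\in U$ and let $\mathcal W=\operatorname{span}\{w,w^2,\dots\}$. This algebra contains the indicator $\chi$ of the support of $w$, and $w\mathcal W=\mathcal W$. By \eqref{UP}, $\mathcal W\subset P$. Subtracting $w\otimes Mv$ from $G_{w\otimes v}$ gives
\[
\xi_v=wN_vx+Aw\otimes\Gamma v\in\hat\g,\qquad v\in\R^n .
\]
We prove $Aw\otimes V_j\subset\Sigma$ by induction on $j$. For $v\in V_0$, the operator $wN_v$ is skew and annihilates $Aw\otimes\Gamma v$. So (ii) settles the case $j=0$.

Let $j\ge1$ and $V=V_j$. We first show that
\begin{align}\label{support}
(p\cdot Aw)\otimes r\in\Sigma\qquad\text{for all }p\in\mathcal W,\ r\in V .
\end{align}

\emph{Case $V_{<j}*V\ne0$.} The vectors $r\in V$ that satisfy \eqref{support} for all $p$ form a subspace. It is invariant under $\rho_j$, because $wN_x$ preserves $\Sigma$ and $w\mathcal W=\mathcal W$. Applying $pN_v$, $v\in V$, to $Aw\otimes V_{<j}\subset\Sigma$ shows that it contains $V_{<j}*V$. By irreducibility it equals $V$.

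\emph{Case $V_{<j}*V=0$.} Then $V*V=V$, and by Lemma 1(a) the operators $\rho_j(v)$, $v\in V$, generate $\End(V)$. By \eqref{trace}, the Lie algebra $\mathfrak s_0$ that they generate is semisimple. Put $E_V=\R^m\otimes V$ and let $\mathfrak a$ be the Lie algebra generated by the $\xi_v$, $v\in V$. The constant part of an element of $\mathfrak a$ lies in $E_V$. Its linear part vanishes on $\R^m\otimes V_{<j}$, preserves $E_V$, and is skew on $\R^m\otimes J_{j+1}$.

Let $\mathfrak s$ consist of the restrictions of these linear parts to $E_V$. It embeds in a direct sum of copies of $\mathfrak s_0$ and projects onto each of them, so it is semisimple. If an element of $\mathfrak a$ has zero restriction, its constant part lies in $\Sigma$ by (ii). Hence the constant part defines a map from $\mathfrak s$ to $E_V/(\Sigma\cap E_V)$, to which Whitehead's lemma applies. There is $d\in E_V$ with
\begin{align}\label{white}
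Aw\otimes\Gamma v-wN_vd\in\Sigma\qquad\text{for all }v\in V .
\end{align}

For $p\in\mathcal W$ and $B\in\End(V)$, the operator $pB$ preserves $\Sigma\cap E_V$, since it is a linear combination of products $(pN_{v})(\chi N_{v'})\cdots(\chi N_{v''})$. Take an orthonormal basis $(v_l)$ of $V$. Apply $pB$ with $B=rv_l^T$ to \eqref{white} with $v=v_l$, and sum over $l$. The terms containing $d$ disappear, because $\sum_l\langle v_l*d_i,v_l\rangle=\tr\rho_j(d_i)=0$. What remains is
\[
\tr(\Gamma|_V)\,(p\cdot Aw)\otimes r\in\Sigma .
\]
This proves \eqref{support} in both cases.

Now take $v\in V$ and the combination $C$ from Lemma 1(b). Form the same combination of brackets of the fields $\xi_{x_1},\dots,\xi_{x_l},\xi_{v'}$. Its constant part is a sum of terms $(w^l\cdot Aw)\otimes r$ with $l\ge1$ and $r\in V$, so it lies in $\Sigma$ by \eqref{support}. Subtract this combination from $\xi_v$. The result has a skew linear part that vanishes on $\R^m\otimes V$, and its constant part lies in $\R^m\otimes V$. By (ii), $Aw\otimes\Gamma v\in\Sigma$. Since $\Gamma V=V$, the induction is complete. Thus
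\begin{align}\label{KU}
AU\subset U,\qquad K\subset U .
\end{align}

\medskip
{\bf Step 5. $U$ is closed under products.} In this step we assume that $f$ has no linear factor and that every node is reachable from $\mathcal P$. We prove $P=U$, which suffices by \eqref{UP}.

By \eqref{oneK} and \eqref{KU}, $\one\in U$. Hence $\Sigma$ is invariant under every $N_v$, and by Lemma 1(c) under $\Pi_0$. Put $\Sigma_0=\Pi_0\Sigma\subset\Sigma$. Rule (ii) now gives
\begin{align}\label{rule}
Zx+y\in\g,\quad Z\text{ skew},\quad ZE\subset\R^m\otimes R\quad\Longrightarrow\quad\Pi_0y\in\Sigma_0 .
\end{align}
Write $M_0=\Pi_0M|_{V_0}$ and $V'=\Pi_0MR$. The absence of a linear factor means that
\begin{align}\label{nofactor}
V_0=V'+M_0V'+M_0^2V'+\cdots .
\end{align}

We apply \eqref{rule} twice. First let $p\in P$ and $r\in V_j$, $j\ge1$. Use Lemma 1(b) with $w=\one$, and subtract from $G_{p\otimes r}$ the corresponding brackets of $G_{\one\otimes x_1},\dots,G_{\one\otimes x_l},G_{p\otimes v'}$. The linear part becomes skew, and the constant parts of the brackets lie in $\R^m\otimes R$. So $\Pi_0L(p\otimes r)=p\otimes\Pi_0Mr\in\Sigma_0$. Second, let $h\in\Sigma_0$. Then $h*h=0$, so $G_h\in\g$, and its linear part is skew. So $\Pi_0Lh\in\Sigma_0$. Together,
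\begin{align}\label{L0}
P\otimes V'\subset\Sigma_0,\qquad L_0\Sigma_0\subset\Sigma_0,\qquad L_0=\gamma A\otimes I+I\otimes M_0 .
\end{align}

Next we show that $AP\subset P$. The set $J=\{r\in R:\ AP\otimes r\subset\Sigma\}$ is an ideal. By irreducibility of the blocks, it is enough to show that $J\cap V_j\ne0$ for each $j\ge1$. Since $A\one=0$,
\[
[G_{\one\otimes r},G_{p\otimes r}]=Ap\otimes(r*\Gamma r),\qquad p\in P,\ r\in R .
\]
So $r*\Gamma r\in J$. Polarizing on eigenvectors of $\Gamma$, whose eigenvalues are positive, we get $R*R\subset J$. By \eqref{block}, this settles every block with $V_0*V_j=0$.

If $V_0*V_j\ne0$, then by \eqref{nofactor} there is a least $l\ge0$ such that $(M_0^lv)*r\ne0$ for some $v\in V'$ and $r\in V_j$. For $p\in P$, expand $L_0^{l+1}(p\otimes v)\in\Sigma_0$ by the binomial formula and apply $N_r$. By the choice of $l$, only two terms survive:
\[
p\otimes\big((M_0^{l+1}v)*r\big)+(l+1)\gamma\,Ap\otimes\big((M_0^lv)*r\big)\in\Sigma .
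\]
The first term lies in $\Sigma$ because $p\in P$. Hence $0\ne(M_0^lv)*r\in J\cap V_j$. Thus $J=R$, that is, $AP\subset P$.

Finally, the space $\{v\in V_0:\ P\otimes v\subset\Sigma_0\}$ contains $V'$ by \eqref{L0}. It is $M_0$-invariant, because
\[
p\otimes M_0v=L_0(p\otimes v)-\gamma Ap\otimes v .
\]
By \eqref{nofactor} it equals $V_0$. Therefore $P=U$, and so $W\subset U$.

\medskip
{\bf Step 6. Exact controllability.} Assume (C). By Steps 4 and 5, $U=\R^m$, that is, $\Sigma=E$. By (i), the linear parts of the elements of $\g$ take values in $S$. So these elements act on $E/S$ as constant fields, and the axes span $E/S$. Since $\g$ also contains $S$, the group $\mathcal G$ is transitive on $E$, and $\{Y(x):Y\in\mathcal L\}=E$ for every $x$.

For an analytic system with this rank condition, the theorem of Sussmann and Jurdjevic \cite{SJ} says that the states reachable from a given point at a given positive time, by piecewise constant controls, form a set with nonempty interior. Apply it to the time-reversed system, starting at the desired final state. We obtain a nonempty open set $O$ whose points can be steered to that state in time exactly $T/2$.

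Choose $y$ with $e^{TF/2}y\in O$. Since $\mathcal G$ is transitive and consists of fast maps, any initial state can be steered arbitrarily close to $y$ in arbitrarily short time. We then set $u=0$ until time $T/2$, when the state is in $O$. This proves (B). \qed

\begin{remark}
Enlarging a control system by limits of fast motions is the saturation method of Jurdjevic and Kupka \cite{JK}. Agrachev and Sarychev \cite{AS} developed it for the Navier--Stokes nonlinearity, and \cite{BP} gives a recent general criterion. The Lie algebra generated by the matrices $N_v$ also appears in the study of Lyapunov exponents \cite{BBP}. In a network, the products $h*h$ never leave the nodes that support $h$, and the coupling enters only through the nonconstant fields $G_h$. Lemma 1 and Steps 4 and 5 serve to separate the coupling from the linear parts of these fields.
\end{remark}

\begin{remark}
Under the hypotheses of Theorem 1, suppose that $f$ has no linear factor and that every node is reachable from $\mathcal P$. Then the initial errors that can be removed in finite time are exactly those in $W\otimes\R^n$. Step 1 gives one inclusion. For the other, apply Theorem 1 to the quotient network whose nodes are the cells defining $W$.
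\end{remark}

\section{Finite time synchronization with local measurements}

We now allow the controller to read only the nodes in a set $\mathcal Q$. An \emph{output controller} determines $u(t)$ from the model, the target and the record of $x_i$, $i\in\mathcal Q$, on $[0,t]$.

Say that $f$ has a \emph{linear tail} if there is a subspace $V\ne0$ with $V*\R^n=0$ and $MV\subset V$. Such a subspace lies in $V_0$. Let $C_{\mathcal Q}$ be the matrix with rows $e_i^T$, $i\in\mathcal Q$.

\begin{theorem}
Suppose that the hypotheses and condition (C) of Theorem 1 hold, and let $T>0$. An output controller that synchronizes \eqref{net} to $s(t)$ by time $T$ from every initial state exists if and only if one of the following holds:
\begin{enumerate}
\item $f$ has no linear tail, and every node has a directed path to $\mathcal Q$;
\item $f$ has a linear tail, and the pair $(C_{\mathcal Q},A)$ is observable.
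\end{enumerate}
Otherwise no output controller synchronizes all initial states in finite time.
\end{theorem}

{\bf Proof}~ Write $x\sim x'$ if the two initial states give the same measurements under every control.

If some nodes have no path to $\mathcal Q$, changing their initial values does not change the measurements. If $V$ is a linear tail and $p$ lies in the unobservable subspace of $(C_{\mathcal Q},A)$, then $x\sim x+p\otimes v$ for $v\in V$. In either case two different initial states receive the same control. Their trajectories never meet, so at most one of them is synchronized. This proves necessity.

For sufficiency, note that observability of $(C_{\mathcal Q},A)$ also implies that every node has a path to $\mathcal Q$. Let $\mathcal N$ be the span of the differences $d=x'-x$ with $x\sim x'$. Its elements vanish on $\mathcal Q$. The relation $\sim$ is closed and is preserved by controlled flows, hence by fast maps. Since $U=\R^m$, \eqref{G} shows that $\mathcal N$ is invariant under every operator $e_iN_v$. Differentiating along the uncontrolled flow, we get
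\[
F(x')-F(x)=\tfrac12(x+x')*d+Ld\in\mathcal N .
\]
Thus $L\mathcal N\subset\mathcal N$.

Suppose that $v*d_i\ne0$ for some $d\in\mathcal N$, some node $i$ and some $v$. Then $e_i\otimes r\in\mathcal N$ with $0\ne r\in R$. For an edge $i\to j$, the $j$th component of $L(e_i\otimes r)$ is $a_{ij}'=a_{ji}\Gamma r$, a nonzero element of $R$. Multiplication by it is not skew, and in particular is not zero. So node $j$ has the same property as node $i$. Following a path to $\mathcal Q$ gives a contradiction.

Hence the span $V$ of all components of elements of $\mathcal N$ satisfies $V*\R^n=0$. Then $V\subset V_0$, and $L\mathcal N\subset\mathcal N$ gives $MV\subset V$. In case 1 it follows that $\mathcal N=0$. In case 2, for $d\in\mathcal N$ the vector
\[
e^{tL}d=(e^{t\gamma A}\otimes e^{tM})d
\]
vanishes on $\mathcal Q$ for all $t$, and observability gives $d=0$. So any two different states can be distinguished.

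By the universal input theorem \cite{Sus,SW}, for an analytic control-affine system with analytic output there is one smooth input on $[0,T/2]$ that distinguishes every distinguishable pair of initial states. The controller applies this input first. The measurements determine $x(0)$, and hence $x(T/2)$. By Theorem 1, it can then steer the network to $\one\otimes s(T)$ during $[T/2,T]$. Afterwards it sets $u=0$. \qed

\section{Networks of Lorenz oscillators}

Consider the node
\begin{align}\label{lorenz}
f(x)=\begin{pmatrix}\sigma(x^2-x^1)\\ \alpha_1x^1+\alpha_2x^2-x^1x^3\\ x^1x^2-\beta x^3\end{pmatrix},\qquad\sigma\ne0,
\end{align}
where superscripts denote coordinates. It includes the Lorenz, Chen and L\"u systems, and it is of hydrodynamic type. The blocks are the first axis $V_0$ and the plane $V_1=R$ of the other two coordinates. So every positive diagonal $\Gamma$ is compatible. There is no linear factor because $\sigma\ne0$, and no linear tail because $N_v\ne0$ for $v\ne0$.

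The Lorenz-96 node
\[
f^l(x)=(x^{l+1}-x^{l-2})x^{l-1}-x^l+b^l,\qquad l\in\mathbb Z/n\mathbb Z,\quad n\ge4,
\]
is also of hydrodynamic type. Here $R=\R^n$, so it has neither a linear factor nor a linear tail. Theorems 1 and 2 give the following result.

\begin{theorem}
Let the node be \eqref{lorenz} with $\Gamma$ positive diagonal, or Lorenz-96 with $\Gamma=I$. Let $c>0$ and $T>0$ be arbitrary.
\begin{enumerate}
\item A single controller at node 1 can synchronize \eqref{net} to $s(t)$ by time $T$ from every initial state if and only if every node is reachable from node 1 and no nontrivial equitable partition has $\{1\}$ as a cell.
\item It can do so while reading only $x_1$ if and only if, in addition, the graph is strongly connected.
\end{enumerate}
\end{theorem}

\section{Examples}

We illustrate the criteria by exact computations, with $\Gamma=I$.

{\bf Example 1.} The simulations in \cite{LLC} use Lorenz nodes and
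\[
A=\begin{pmatrix}-3&1&2\\2&-4&2\\2&1&-3\end{pmatrix}=\one\,(2,1,2)-5I .
\]
Every partition of this network is equitable. So no single controller, at any node and for any $c$, synchronizes all initial states in finite time. Two pinned nodes suffice. If $a_{21}$ is changed to any other positive value, with $a_{22}$ adjusted, then reading and driving node 1 suffices.

{\bf Example 2.} Take the undirected path with six nodes and unit weights, and pin node 2. The eigenvector
\[
p=(1,0,-1,-1,0,1)^T
\]
of $A$ vanishes at the pinned node. Thus $K\ne\R^6$, and the linearization of \eqref{err} is uncontrollable along every target. On the other hand, $W$ contains $w=e_1+e_3$ and $w\cdot Aw=-e_1-2e_3$. So it contains $e_1$ and $e_3$, and then $e_4,e_5,e_6$. By Theorem 3, one controller that reads and drives node 2 synchronizes six Lorenz oscillators in any prescribed time.

{\bf Example 3.} Take $q$ copies of that path, and join their second nodes along a further path, the spine. This is a tree with $m=6q$ nodes. Each copy supports the eigenvector $p$. So Kalman's condition needs a pinned node in every copy, and linear nodes need at least $m/6$ controllers.

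Now pin only the first spine node. The children of any spine node have different degrees and are not adjacent. As in Example 2, the product $w\cdot Aw$ separates them, where $w$ is their indicator. Induction along the tree gives $W=\R^m$. For Lorenz nodes, one controller reading its own node is enough for every $q$.

{\bf Example 4.} Nonlinearity alone does not make the condition $W=\R^m$ sufficient. Let $m=4$ and $\mathcal P=\{1\}$, and let the only nonzero off-diagonal entries be $a_{21}=a_{23}=1$, $a_{31}=3$ and $a_{41}=2$. The entries of $Ae_1$ are distinct, so $W=\R^4$. Take scalar nodes with the convex function $f(x)=\sqrt{1+x^2}$, which has no linear factor. For every control, $z=\frac12(x_2+x_3)-x_4$ satisfies
\[
\dot z\ge f(x_4+z)-f(x_4)-2cz\ge-(1+2c)|z| .
\]
If $z(0)>0$, then $z$ stays positive, and the network is never synchronized.

\end{document}
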